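\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Kc}{\mathcal K}
\newcommand{\fh}{\widehat f}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pn}[1]{\lVert #1\rVert_{\sim}}
\newcommand{\alg}{\textsc{RankMin}}
\DeclareMathOperator{\Var}{Var}

\title{Step and Smooth Decompositions in Polynomial Time:\\ Arbitrary Labels, Unknown Noise, Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

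\begin{document}
\maketitle

\begin{abstract}
We study the removal of a smooth contaminant from observations that fall into $M$ hidden classes. The contaminant lies in a reproducing kernel Hilbert space, the labels are placed arbitrarily, and each class has its own unknown distribution, restricted only by a moment bound. No separation between classes is assumed. For fixed $M$, we give a polynomial-time estimator that recovers the contaminant, up to an additive constant, whenever the design distribution has connected support. Its sample complexity does not involve the dimension. It is polynomial in the inverse accuracy and in the inverse mass of the narrowest bottleneck of the design. A lower bound shows that this mass determines the worst-case sample complexity over kernels, up to polynomial changes. Without connectivity, recovery is NP-hard under randomized reductions, even when the decomposition is unique. The proof turns the fact that a continuous, finitely valued function on a connected space is constant into a sum-of-squares certificate whose degree depends only on $M$.
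\end{abstract}

\section{Introduction}

In kernel regression one observes a smooth function with additive noise, and a convex program recovers it. The problem changes when the observations also carry a step signal,
\begin{equation}\label{eq:source}
y_i=f^*(x_i)+\mu^*_{z_i^*}+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with unknown levels $\mu^*_1,\dots,\mu^*_M$ and unknown labels $z_i^*\in[M]$. The labels may follow any spatial pattern, so averaging does not remove the steps. Clustering the $y_i$ does not find them either, because $f^*$ may vary by more than the gaps between levels.

\citet{VA} studied this \emph{step and smooth decomposition} and showed that it is governed by connectivity. Without noise, every labeling is identifiable once the $\rho$-neighbor graph of the design points is connected at a radius over which $f^*$ varies little. This leaves three questions. Does connectivity still suffice when noise of unknown distribution hides the steps? Can the decomposition be computed efficiently? And what happens in high dimension, where a small-radius neighbor graph has no edges until $n$ is exponentially large?

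In this paper we answer the three questions together, for $f^*$ in a reproducing kernel Hilbert space (RKHS). We work in the larger model
\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\xi_i,\qquad \xi_i\sim\nu_{z_i^*},
\end{equation}
where the class distributions $\nu_1,\dots,\nu_M$ are unknown and may overlap. We show that it is enough for the design \emph{distribution} to be connected. The sample need not contain any pair of nearby points. For fixed $M$, an estimator based on semidefinite programming then recovers $f^*$ in polynomial time, uniformly over labelings and class distributions. We also characterize the designs on which polynomially many samples suffice for all kernels. On each of them, polynomial time suffices as well.

\subsection{Applications}

\subsubsection*{Bias Fields}
After a logarithmic transformation, a magnetic resonance image is a sum of a smooth bias field and a tissue intensity. Different tissues can have intensity distributions of different shapes. Model~\eqref{eq:model} allows this, and our result shows that the field can be recovered without a parametric model of the intensities or a spatial prior on the tissue map.

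\subsubsection*{Regression with Hidden Groups}
Let $x_i$ be a long vector of covariates, and let $z_i^*$ be an unrecorded batch or subpopulation. If group membership depends on $x_i$, ordinary regression is confounded. We recover the common regression function without proxies for the groups or a model of the assignment rule.

\subsection{Prior Work}

The closest work is \citet{VA}, whose results we quote from the arXiv version. Their identifiability theorem concerns the global minimizer of a nonconvex least squares problem on noiseless data. For noisy data they analyze one kernel ridge regression step of an alternating algorithm. That analysis requires the step signal to concentrate on the small eigenvalues of the kernel matrix. Some such restriction is necessary for that step: if the labels are a fixed function of $x$, a consistent regression method converges to the sum of the two components. Earlier, \citet{KT} treated a noiseless multiplicative model with known level ratios. \citet{PS} study change-point regression on the line with a smooth disturbance.

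Model~\eqref{eq:model} is also a mixture of parallel regression curves with unrestricted mixing weights. The nonparametric mixture results of \citet{KL} and \citet{AY} rely on non-parallelism or separation of the curves. \citet{GR} identify translation mixtures with unknown noise from dependence among the labels, in the absence of a contaminant. We know of no earlier polynomial-time guarantee for~\eqref{eq:source} with a general kernel, arbitrary labels and unknown noise.

Our estimator draws on several existing ideas. Low rank as the signature of a finite hidden variable appears in \citet{Sg}. Fitting a regression by minimizing a kernel measure of residual dependence is due to \citet{Mo}, and our criterion has the form of a kernel conditional moment statistic \citep{Mu}. We relax it with the hierarchy of \citet{La} and \citet{Pa}. The analysis follows the strategy of turning identifiability proofs into algorithms \citep{HL,KSS}. In particular, \citet{KSS} derive sum-of-squares upper bounds on moments from a Poincar\'e inequality. Algorithms for list-decodable linear regression use certificates of anti-concentration \citep{KKK,RY,Ba}. We assume no anti-concentration, and our design may have atoms. The new ingredients are an identity that eliminates the labels and class distributions (Lemma~\ref{lem:elim}) and a bounded-degree certificate that makes use of connectivity (Lemma~\ref{lem:edge}).

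\section{Identifiability Theory}\label{sec:theory}

Let $(\Xc,d)$ be a separable metric space with a Borel probability measure $P$. Let $\Kc$ be a kernel with RKHS $\Hb$ and feature map $\Phi(x)=\Kc(x,\cdot)$. We call $\Kc$ \emph{admissible} if
\[
\norm{\Phi(x)}_\Hb\le1,\qquad \norm{\Phi(x)-\Phi(x')}_\Hb\le d(x,x')\qquad\text{for all }x,x'\in\Xc .
\]
This is a normalization, since $d$ may be taken to be the kernel metric.

Fix $M\ge2$ and $R>0$. We consider observations from~\eqref{eq:model} under the following assumptions.
\begin{enumerate}[({A}1)]
\item The points $x_1,\dots,x_n$ are i.i.d.\ from $P$. The labels $z_i^*\in[M]$ are arbitrary. They may be random and may depend on the whole design and on $f^*$.
\item Given the design and the labels, the $\xi_i$ are independent with laws $\nu_{z_i^*}$.
\item The kernel is admissible, $\norm{f^*}_\Hb\le R$, and $\int|t/R|^{6M^3}d\nu_k(t)\le1$ for every $k$.
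\end{enumerate}
Classes may be rare or empty, so $M$ is only an upper bound. Throughout, $C$ and $c$ denote positive constants that depend only on $M$.

A constant can be moved between $f^*$ and the class distributions. We therefore measure error by
\[
\Var_P(\fh-f^*)=\min_{t\in\R}\int(\fh-f^*-t)^2\,dP,
\]
and by the same quantity for the empirical distribution $P_n$ of the design. The \emph{risk} of an estimator, for given $P$ and $\Kc$, is the supremum of $\E\Var_P(\fh-f^*)/R^2$ over all models satisfying (A1)--(A3).

\begin{defn}[Bottleneck]
For $\rho\in(0,1]$, a \emph{$\rho$-cut} is a pair of Borel sets $A,A'$, each of mass at least $\rho^2$, such that $d(x,x')>\rho$ for all $x\in A$ and $x'\in A'$. The bottleneck of $P$ is
\[
\beta_P(\rho):=\inf\bigl\{1-P(A)-P(A'):\ (A,A')\text{ is a $\rho$-cut}\bigr\},
\]
with $\beta_P(\rho)=1$ if there is no $\rho$-cut.
\end{defn}

Thus $\beta_P(\rho)$ is the least mass whose deletion breaks the population $\rho$-neighbor graph into two sizable parts. Our main result is the following guarantee for the estimator \alg{} of Section~\ref{sec:methods}.

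\begin{thm}[Contaminant recovery]\label{thm:main}
Assume (A1)--(A3). The estimator \alg{} uses only the data, $\Kc$, $M$ and $R$, and runs in time $n^{O(M^4)}$. For every $\rho\in(0,1]$ such that
\begin{equation}\label{eq:n}
n\ \ge\ \rho^{-36M^2}\,\beta_P(\rho)^{-9},
\end{equation}
its output satisfies
\[
\E\bigl[\Var_P(\fh-f^*)+\Var_{P_n}(\fh-f^*)\bigr]\le CR^2\rho^2 .
\]
\end{thm}

The model of computation is specified in Section~\ref{sec:methods}. Condition~\eqref{eq:n} involves no dimension, covering number, kernel eigenvalue, level gap or class proportion. The one property of the design that remains cannot be removed.

\begin{thm}[Necessity of connectivity]\label{thm:lower}
For every $P$, every $\rho\in(0,1]$ and every $n<1/(2\beta_P(\rho))$, there is an admissible kernel for which every estimator has risk at least $\rho^4/16$. This holds already for two classes and no noise.
\end{thm}

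Together, the two theorems characterize the designs that permit recovery.

\begin{cor}\label{cor:char}
Fix $M\ge2$.
\begin{enumerate}[(a)]
\item If $P$ has connected support, the risk of \alg{} tends to zero, uniformly over admissible kernels. If $P$ has compact, disconnected support, there is an admissible kernel for which no estimator has vanishing risk.
\item For a sequence of designs $(\Xc_m,d_m,P_m)_{m\ge1}$, the following are equivalent:
\begin{enumerate}[(i)]
\item risk $\epsilon^2$ is attainable from $\mathrm{poly}(m,1/\epsilon)$ samples, uniformly over admissible kernels;
\item the same holds with $\mathrm{poly}(m,1/\epsilon)$ running time;
\item $1/\beta_{P_m}(\rho)\le\mathrm{poly}(m,1/\rho)$.
\end{enumerate}
\end{enumerate}
\end{cor}

\begin{exa}\label{ex:lc}
Let $P$ have a log-concave density on a convex subset of $\R^p$ of diameter at most one. The isoperimetric inequality of \citet{DF} and \citet{LS} states that sets at distance at least $\rho$ satisfy $1-P(A)-P(A')\ge2\rho\min\{P(A),P(A')\}$. Hence $\beta_P(\rho)\ge\rho^3$, and the risk of \alg{} is at most
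\[
C\,n^{-2/(36M^2+27)}
\]
in every dimension and for every admissible kernel.

For comparison, take $P$ uniform on the centered ball of diameter one, with the linear kernel. A contaminant of unit variance has $R\asymp\sqrt p$, so Theorem~\ref{thm:main} recovers it to any fixed accuracy with $\mathrm{poly}(p)$ samples and time. The condition of \citet[Theorem~1]{VA}, with level gap at most $R$, requires the $1/4$-neighbor graph of the sample to be connected. With probability at least $1-n^22^{-p}$, that graph has no edges.
\end{exa}

Once $f^*$ is estimated, one can cluster the residuals $\widehat\xi_i=y_i-\fh(x_i)$. Labelings are compared up to a permutation of $[M]$.

\begin{cor}[Cluster recovery]\label{cor:cluster}
Assume (A1)--(A3).
\begin{enumerate}[(a)]
\item Suppose that $\nu_k$ is supported within $\gamma/8$ of $\mu_k^*$, that distinct classes have levels at least $\gamma$ apart, and that each class has at least $\alpha n$ points. Label the residuals by $M$ closed intervals of length $\gamma/2$ that cover as many of them as possible. Under~\eqref{eq:n}, the expected misclassification rate is at most $CR^2\rho^2/(\alpha\gamma^2)$.
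\item Suppose that $P$ has connected support and that the class proportions converge to $(\pi_k)$. Suppose also that $\sum_k\pi_k\nu_k$ has a unique optimal set of $M$ distinct $k$-means centers, with no atom at the midpoints of consecutive centers. Then $k$-means on $(\widehat\xi_i)$ and $k$-means on the uncontaminated values $(\xi_i)$ agree on a fraction of the sample that tends to one in probability.
\end{enumerate}
\end{cor}

Both clustering rules are one-dimensional and can be computed by dynamic programming. Part (b) is the reduction to uncontaminated $k$-means sought in \citet[Section~3.1]{VA}, now for every spatial pattern of labels.

We end the section with two limits on possible improvements. First, the exponent in Example~\ref{ex:lc} has to deteriorate with $M$.

\begin{prop}\label{prop:rate}
For $P$ uniform on $[0,1]$ and the linear kernel, every estimator has risk at least $cn^{-1/M}$.
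\end{prop}

Second, the efficiency in Theorem~\ref{thm:main} does not follow from uniqueness of the decomposition. A particular kernel can make a disconnected design identifiable and still leave the problem intractable.

\begin{prop}\label{prop:hard}
Let the pairs $(x_i,y_i)$ be drawn uniformly from a list of $L$ pairs, with covariates in the unit ball of $\R^p$ and $p\le L$. Suppose that exactly one linear function $f^*$ makes $y-f^*(x)$ take at most two values on the list, and that (A3) holds with $M=2$ and $R=4\sqrt L$. Unless $\mathrm{NP}=\mathrm{RP}$, no $\mathrm{poly}(L)$-time algorithm achieves $\Var_P(\fh-f^*)<1/(8L)$ with probability $2/3$ on all such instances.
\end{prop}

In these instances, $O(L\log L)$ samples reveal the whole list with high probability and so determine $f^*$ exactly. See \citet{Lau} for a related hardness result in switching regression.

\section{Methods and Optimization}\label{sec:methods}

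Dividing the responses by $R$, we assume from now on that $R=1$. Set
\[
N=2M^2,\qquad J=3M^3,\qquad D=J+2N,\qquad v(a)=\bigl(a^j/j!\bigr)_{0\le j<J}\in\R^J .
\]
Given the design and labels, $v(y_i-f^*(x_i))$ has mean $m_{z_i^*}$, where $m_k=\int v\,d\nu_k$. However the labels are placed, these means lie in a subspace of dimension at most $M$. We look for a function whose residuals have this property.

For a subspace $U\subseteq\R^J$, let $\Pi_U$ be the orthogonal projection onto $U^\perp$, and define
\begin{equation}\label{eq:Q}
Q_U(f)=\frac1{n^2}\sum_{i,i'=1}^n\bigl\langle\Pi_Uv(y_i-f(x_i)),\,\Pi_Uv(y_{i'}-f(x_{i'}))\bigr\rangle\sum_{l=0}^D\Kc(x_i,x_{i'})^l .
\end{equation}
This is a polynomial of degree less than $2J$ on the Euclidean space $\Hb_n=\mathrm{span}\{\Phi(x_i)\}$, whose dimension is at most $n$.

\begin{defn}[Pseudo-expectation]
A pseudo-expectation is a linear functional $\pE$ on real polynomials in $f\in\Hb_n$ of degree at most $2D$, such that $\pE1=1$ and
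\[
\pE\,q^2\ge0\quad(\deg q\le D),\qquad \pE\bigl[(1-\norm f_\Hb^2)\,q^2\bigr]\ge0\quad(\deg q\le D-1).
\]
\end{defn}

\paragraph{\alg{} Algorithm} Let $\mathcal U$ be the family of subspaces spanned by $M$ vectors from the grid $n^{-1/2}\mathbb Z^J\cap[-1,1]^J$.
\begin{enumerate}
\item Minimize $\pE\,Q_U(f)$ over $U\in\mathcal U$ and pseudo-expectations $\pE$, to additive accuracy $1/n$.
\item Return $\fh=\pE f$.
\end{enumerate}

There are at most $(2\sqrt n+1)^{MJ}$ subspaces. For each one, step 1 is a semidefinite program of size $n^{O(D)}$. In orthonormal coordinates on $\Hb_n$, all feasible moments lie in $[-1,1]$. The uniform law on a centered cube of side $n^{-1/2}$ is strictly feasible, with margin $cn^{-O(D)}$. The ellipsoid method \citep{GLS} therefore returns a feasible point of the required accuracy in polynomial time. We count kernel evaluations and real arithmetic operations, including square roots. The bound $n^{O(M^4)}$ suppresses a factor depending on $M$ and a factor polynomial in $\log(2+\max_i|y_i|)$.

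\subsection{Analysis of the Relaxation}\label{sec:analysis}

We show that any function $f$ fitting the data makes $g=f^*-f$ approximately satisfy a polynomial equation $W(g(x))=0$, where $W$ does not depend on the label at $x$. Then $g$ is close to being finitely valued, and connectivity forces it to be close to a constant. The difficulty is to carry this out for a pseudo-expectation, with a degree that does not grow with the accuracy or the dimension.

For a univariate polynomial $p$ with scalar or vector coefficients, let $|p|$ be the largest norm of a coefficient. Let $T_a$ be the lower triangular matrix with entries $(T_a)_{jk}=a^{j-k}/(j-k)!$, so that $v(a+b)=T_av(b)$. The first lemma constructs $W$. Its constants are uniform over all class distributions, including degenerate ones.

\begin{lem}[Label elimination]\label{lem:elim}
Let $m_1,\dots,m_M\in\R^J$ have zeroth coordinate $1$ and norm at most $2$. Let $U\subseteq\R^J$ be a subspace of dimension at most $M$, and let $\theta\in(0,1]$. There are polynomials $W:\R\to\R$ and $\psi:\R\to U^\perp$, of degree less than $N$, such that $|W|=1$, $|\psi|\le C/\theta$, and
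\[
\langle\psi(a),T_am_k\rangle=W(a)+E_k(a),\qquad|E_k|\le C\theta,\qquad\text{for all }k\in[M].
\]
\end{lem}

Let $\Psi(x)=\bigoplus_{l=0}^D\Phi(x)^{\otimes l}$ and $e_i=v(\xi_i)-m_{z_i^*}$. Randomness enters the analysis only through
\begin{equation}\label{eq:eta}
\eta=\frac1{\sqrt n}+\Bigl\|\frac1n\sum_ie_i\otimes\Psi(x_i)\Bigr\|+\Bigl\|\frac1n\sum_i\Psi(x_i)-\int\Psi\,dP\Bigr\| .
\end{equation}
Below, $(U,\pE)$ is the pair found by \alg{}, and $g=f^*-f$ is regarded as an affine function of the variable $f\in\Hb_n$. For a real polynomial $W$, put
\[
w(x)=\bigl(\pE\,W(g(x))^2\bigr)^{1/2}.
\]

\begin{lem}[Approximate equation]\label{lem:fit}
There is a real polynomial $W$ of degree less than $N$, with $|W|=1$, such that $\int w^2\,dP\le C\eta^{2/3}$.
\end{lem}

The next lemma is the main step. It rounds $f^*-\fh$ to a function that takes exactly the same value at any two neighboring points where the equation holds. Errors of order $\rho$ therefore do not accumulate along paths.

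\begin{lem}[Local constancy]\label{lem:edge}
Let $W$ be a real polynomial of degree less than $N$ with $|W|=1$, and let $\rho\in(0,1]$. There is a continuous function $h:\Xc\to\R$ such that
\begin{align}
|f^*(x)-\fh(x)-h(x)|&\le C\rho+C\rho^{1-N}w(x)&&\text{for all }x,\label{eq:round}\\
|h(x)-h(x')|&\le C\rho^{3-3N}\bigl(w(x)+w(x')\bigr)&&\text{whenever }d(x,x')\le\rho.\label{eq:edge}
\end{align}
\end{lem}

Applying the definition of the bottleneck to the level sets of $h$ gives a deterministic error bound.

\begin{prop}\label{prop:det}
For every $\rho\in(0,1]$ with $\beta_P(\rho)>0$,
\[
\Var_P(\fh-f^*)\le C\rho^2+C\rho^{4-6N}\beta_P(\rho)^{-3}\,\eta^{2/3}.
\]
\end{prop}

Proposition~\ref{prop:det} does not require the design to be sampled from $P$. Since $\Psi$ is $C$-Lipschitz, the last term of~\eqref{eq:eta} is at most $C$ times the Wasserstein-1 distance between $P_n$ and $P$. The result thus also covers deterministic designs, such as the voxel grid of an image.

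\section{Conclusion}

For a fixed number of classes, connectivity of the design distribution makes the step and smooth decomposition both estimable and computable in polynomial time. This holds for arbitrary labels, unknown class distributions and any dimension. In the worst case over kernels, the bottleneck $\beta_P$ determines whether polynomially many samples suffice.

The exponents we obtain are large, and \alg{} is not proposed as a practical method. On $[0,1]$, the best exponent of $1/n$ in the worst-case risk lies between the orders $1/M^2$ and $1/M$, and we have not determined it. We also use $6M^3$ moments of the class distributions. It remains open whether this can be reduced to finite variance with exponents polynomial in $M$.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem[Aragam and Yang(2023)]{AY} B.~Aragam and R.~Yang. Uniform consistency in nonparametric mixture models. \emph{Ann. Statist.}, 51, 2023.
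\bibitem[Bakshi et~al.(2024)]{Ba} A.~Bakshi, P.~Kothari, G.~Rajendran, M.~Tulsiani and A.~Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084, 2024.
\bibitem[Dyer and Frieze(1991)]{DF} M.~Dyer and A.~Frieze. Computing the volume of convex bodies: a case where randomness provably helps. \emph{Proc. Sympos. Appl. Math.}, 44, 1991.
\bibitem[Gassiat and Rousseau(2013)]{GR} E.~Gassiat and J.~Rousseau. Non parametric finite translation mixtures with dependent regime. arXiv:1302.2345, 2013.
\bibitem[Gessel and Viennot(1985)]{GV} I.~Gessel and G.~Viennot. Binomial determinants, paths, and hook length formulae. \emph{Adv. Math.}, 58, 1985.
\bibitem[Gr\"otschel et~al.(1988)]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Heinrich and Kahn(2018)]{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.
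\bibitem[Hopkins and Li(2018)]{HL} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem[Karmalkar et~al.(2019)]{KKK} S.~Karmalkar, A.~Klivans and P.~Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem[Kim and Tagare(2014)]{KT} Y.~Kim and H.~Tagare. Intensity nonuniformity correction for brain MR images with known voxel classes. \emph{SIAM J. Imaging Sci.}, 7, 2014.
\bibitem[Kitamura and Laage(2018)]{KL} Y.~Kitamura and L.~Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.
\bibitem[Kothari et~al.(2018)]{KSS} P.~Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem[Lasserre(2001)]{La} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
\bibitem[Lauer(2015)]{Lau} F.~Lauer. On the complexity of switching linear regression. arXiv:1510.06920, 2015.
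\bibitem[Lov\'asz and Simonovits(1993)]{LS} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4, 1993.
\bibitem[Mooij et~al.(2009)]{Mo} J.~Mooij, D.~Janzing, J.~Peters and B.~Sch\"olkopf. Regression by dependence minimization and its application to causal inference in additive noise models. \emph{ICML}, 2009.
\bibitem[Muandet et~al.(2020)]{Mu} K.~Muandet, W.~Jitkrittum and J.~K\"ubler. Kernel conditional moment test via maximum moment restriction. \emph{UAI}, 2020.
\bibitem[Parrilo(2000)]{Pa} P.~Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, Caltech, 2000.
\bibitem[Pein and Shah(2021)]{PS} F.~Pein and R.~D. Shah. Change-point regression with a smooth additive disturbance. arXiv:2112.03878, 2021.
\bibitem[Pollard(1982)]{Po} D.~Pollard. Quantization and the method of $k$-means. \emph{IEEE Trans. Inform. Theory}, 28, 1982.
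\bibitem[Raghavendra and Yau(2020)]{RY} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem[Sgouritsa et~al.(2013)]{Sg} E.~Sgouritsa, D.~Janzing, J.~Peters and B.~Sch\"olkopf. Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. \emph{UAI}, 2013.
\bibitem[Valiant and Vazirani(1986)]{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.
\bibitem[Vinas and Amini(2023)]{VA} L.~Vinas and A.~A. Amini. Step and smooth decompositions as topological clustering. arXiv:2311.05756, 2023. Journal version: \emph{J. Mach. Learn. Res.}, 26(285):1--36, 2025.
\bibitem[Wu and Yang(2020)]{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
\end{thebibliography}

\appendix

\section{Identifiability Proofs}

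This appendix proves the results of Section~\ref{sec:theory}. It uses Proposition~\ref{prop:det} and the bound $\norm\fh_\Hb\le1$, both proved in Appendix~\ref{app:relax}.

\subsection{Proof of Theorem~\ref{thm:main}}

The running time was bounded in Section~\ref{sec:methods}. Given the design and labels, the $e_i$ are independent and centered, and (A3) gives $\E\norm{e_i}^2\le\sum_j(j!)^{-2}\le4$. Also $\norm{\Psi(x)}^2\le D+1$, and the $x_i$ are i.i.d. Expanding the squared norms in~\eqref{eq:eta} gives $\E\eta^2\le C/n$. By Jensen's inequality and~\eqref{eq:n},
\[
\E\eta^{2/3}\le Cn^{-1/3}\le C\rho^{6N}\beta_P(\rho)^3 .
\]
Proposition~\ref{prop:det} now yields $\E\Var_P(\fh-f^*)\le C\rho^2$.

Since $\norm{\fh-f^*}_\Hb\le2$, both $\fh-f^*$ and its square are linear functionals of $\Psi(x)$ of norm at most $4$. The variances under $P_n$ and $P$ therefore differ by at most $C\eta$. Finally, $\E\eta\le Cn^{-1/2}\le C\rho^2$. \qed

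\subsection{Proof of Theorem~\ref{thm:lower}}

Choose a $\rho$-cut with $1-P(A)-P(A')<1/(2n)$, and let $\varphi(x)=\min\{d(x,A),\rho\}$. The kernel $\varphi(x)\varphi(x')$ is admissible, and $\norm\varphi_\Hb=1$. Since $\varphi=0$ on $A$ and $\varphi=\rho$ on $A'$, we have $\Var_P\varphi\ge\rho^4/2$.

Let $\nu_1$ and $\nu_2$ be the point masses at $0$ and $-\rho$. In the first model, $f^*=0$ and all labels are $1$. In the second, $f^*=\varphi$, and the label is $2$ on $A'$ and $1$ elsewhere. With probability at least $1/2$, all design points fall in $A\cup A'$, and then both models give $y_i=0$ for all $i$. Every function $\fh$ satisfies
\[
\Var_P\fh+\Var_P(\fh-\varphi)\ge\tfrac12\Var_P\varphi\ge\rho^4/4 .
\]
The two expected errors thus sum to at least $\rho^4/8$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
(a) Suppose the support is connected. By Theorem~\ref{thm:main}, it suffices to show that $\beta_P(\rho)>0$ for every $\rho$. Choose finitely many balls of radius $\rho/4$, centered in the support, whose union has mass greater than $1-\rho^2$. By connectedness, we can add finitely many more so that the $\rho/2$-neighbor graph of the centers is connected. Let $b>0$ be the least mass of one of these balls.

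If a $\rho$-cut had $1-P(A)-P(A')<b$, every ball would meet $A\cup A'$. Points in equal or adjacent balls are within distance $\rho$. So either all the balls miss $A'$, or they all miss $A$. This contradicts $P(A),P(A')\ge\rho^2$, and hence $\beta_P(\rho)\ge b$.

A compact disconnected support splits into two sets of positive mass at positive distance. For small $\rho$ they form a $\rho$-cut of full mass, and the construction in Theorem~\ref{thm:lower} applies with one kernel for all $n$.

(b) Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. Theorem~\ref{thm:lower}, applied with $\epsilon=\rho^2/5$, gives (i)$\Rightarrow$(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Both rules commute with translations, so we may assume that $\fh-f^*$ has empirical mean zero.

(a) Call $i$ good if $|\widehat\xi_i-\xi_i|<\gamma/8$. The number $b$ of other points is at most $64n\Var_{P_n}(\fh-f^*)/\gamma^2$. Good residuals of class $k$ are at distance less than $\gamma/4$ from $\mu_k^*$. The optimal intervals therefore miss at most $b$ points, and none of them contains good points of two classes. If $2b<\alpha n$, every class has a covered good point. The intervals then correspond bijectively to the classes, and at most $2b$ points are misclassified. In all cases the misclassification rate is at most $2b/(\alpha n)$. Take expectations.

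(b) By Theorem~\ref{thm:main} and the positivity of $\beta_P$, we have $n^{-1}\sum_i(\widehat\xi_i-\xi_i)^2\to0$ in probability. By the law of large numbers, the empirical laws of both sequences converge in probability to $\sum_k\pi_k\nu_k$ in the Wasserstein-2 distance. Optimal centers are continuous in this distance at a law where they are unique \citep{Po}, so both sets of centers have the same limit. For fixed $u>0$, with probability tending to one, the two rules agree at every $i$ for which $|\widehat\xi_i-\xi_i|<u$ and $\xi_i$ is at distance more than $2u$ from the limiting midpoints. Let $u\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

We use moment matching, as in \citet{HK} and \citet{WY}. Let $Z\sim\mathcal N(0,1)$ have density $\phi$. Let $a_1,\dots,a_M$ be its Gauss quadrature nodes, with Lagrange polynomials $\ell_k$. The weights $\pi_k(u)=\E\ell_k(u+Z)$ sum to one. They are positive at $u=0$, and hence for $|u|\le u_0$, for some $u_0=u_0(M)\in(0,1]$. The law $\sum_k\pi_k(u)\delta_{a_k}$ has the same first $M-1$ moments as $u+Z$.

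In model 0, take $f^*(x)=\epsilon u_0x$ and all $\nu_k=\mathcal N(0,1+\epsilon^2)$. In model 1, take $f^*=0$ and $\nu_k=\mathcal N(\epsilon a_k,1)$, and draw the labels independently with probabilities $\pi_k(u_0x_i)$. For $\epsilon\le1$, both models satisfy (A3) with $R=C$. This suffices, since the risk is invariant under rescaling.

Let $p_0,p_1$ be the two conditional densities of $y$ given $x$, and put $u=u_0x$. The inequality $(y-\epsilon u)^2\le(1+\epsilon^2)(y^2+u^2)$ gives $p_0\ge c\phi$. Let $\Delta_j$ be the difference between the $j$th moments of the two matched laws, so that $\Delta_j^2\le C^jj!$. For small $\epsilon$, the Hermite expansion gives
\[
\chi^2(p_1\,\|\,p_0)\le C\int\frac{(p_1-p_0)^2}{\phi}=C\sum_{j\ge M}\frac{\epsilon^{2j}\Delta_j^2}{j!}\le C\epsilon^{2M}.
\]
With $\epsilon=cn^{-1/(2M)}$, the two laws of the sample are within total variation distance $1/2$. The difference of the two contaminants has variance $\epsilon^2u_0^2/12$. The two-point argument in the proof of Theorem~\ref{thm:lower} completes the proof. \qed

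\subsection{Proof of Proposition~\ref{prop:hard}}

By \citet{VV}, $\mathrm{NP}=\mathrm{RP}$ if the satisfying input of a uniquely satisfiable circuit can be found in randomized polynomial time. Take such a circuit, made of NAND gates, with wires $1,\dots,p$ and output wire $o$. Let $b_1,\dots,b_p$ be the standard basis of $\R^p$ divided by $4$. Form the list consisting of
\[
(0,0),\quad(0,-1),\quad(b_o,1),\quad(b_j,0)\ \text{ for each wire }j,
\]
together with $(b_i+b_j+2b_k,\,2)$ for each gate with inputs $i,j$ and output $k$.

Let $f$ be linear and write $s_j=f(b_j)$. The first two pairs force the levels to be $0$ and $-1$. A decomposition therefore amounts to $f(x)\in\{y,y+1\}$ for every pair in the list. This says that $s_j\in\{0,1\}$ for all $j$, that $s_o=1$, and that $s_i+s_j+2s_k\in\{2,3\}$ at every gate. The last condition is equivalent to $s_k=\mathrm{NAND}(s_i,s_j)$. The decomposition is thus unique, it encodes the satisfying input, and $\norm{f^*}\le4\sqrt p$.

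Samples from the list can be simulated. If $\Var_P(\fh-f^*)<1/(8L)$, the values of $\fh-f^*$ at any two listed points differ by less than $1/2$. Rounding $\fh(b_j)-\fh(0)$ then recovers $s_j$. \qed

\section{Supplement to Section~\ref{sec:analysis}}\label{app:relax}

Let $q$ be a polynomial in $f\in\Hb_n$ of degree at most $D$, with coefficients in a real Hilbert space. Then $\norm q^2$ is a sum of squares, and we put $\pn q=(\pE\norm q^2)^{1/2}$. The bilinear form $\pE\langle q,q'\rangle$ is positive semidefinite, so the triangle and Cauchy--Schwarz inequalities hold. Complex coefficients are covered by identifying $\mathbb C$ with $\R^2$.

For a bounded linear map $A$, the polynomial $\norm A^2\norm q^2-\norm{Aq}^2$ is a sum of squares, so $\pn{Aq}\le\norm A\pn q$. For $\deg q\le D-1$, the ball constraint gives $\pn{q\otimes f}\le\pn q$. Since $\norm{f^*}_\Hb\le1$, it follows that
\begin{equation}\label{eq:mult}
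\pn{q\otimes g}\le2\pn q,\qquad\pn{\langle g,u\rangle\,q}\le2\norm u_\Hb\pn q\qquad(u\in\Hb,\ \deg q\le D-1).
\end{equation}
Also $\norm\fh_\Hb^2=\pE\langle f,\fh\rangle\le\norm\fh_\Hb$, so $\norm\fh_\Hb\le1$.

\subsection{Proof of Lemma~\ref{lem:elim}}

Coordinates are indexed from zero. Since $T_a$ is lower triangular, it commutes with truncation to the first $j$ coordinates, and we keep the notation $T_a$ on $\R^j$. For $2M\le j\le J$, call a subspace $V\subseteq\R^j$ \emph{regular} if, for every $u\in V$, the norm of the last $M$ coordinates is at most the norm of the first $j-M$.

\medskip\noindent\emph{Step 1: a nonzero minor.}
Let $V,V'\subseteq\R^j$ have dimension at most $M$, with $V$ nonzero and regular. Let $B,B'$ be matrices whose columns are bases of $V,V'$. We claim that some maximal minor of $[\,T_aB\ \ B'\,]$ is a nonzero polynomial in $a$ of degree at most $M^2$.

A change of bases multiplies the maximal minors by a nonzero constant. We may therefore use echelon bases, in which the first nonzero coordinate of each vector equals $1$ and these leading indices are distinct. Let $s_1<\dots<s_p$ be the leading indices for $V$, and let $I$ be the set of leading indices for $V'$. Regularity gives $s_p<j-M$. Let $r_i$ be the $(s_i+1)$th smallest nonnegative integer outside $I$. Then $r_1<\dots<r_p$ and $s_i\le r_i\le s_i+M<j$.

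Consider the minor on the rows $I\cup\{r_1,\dots,r_p\}$. In a column with leading index $s$, the entry in row $r$ is zero if $r<s$ and has degree at most $r-s$ otherwise. Its coefficient of $a^{r-s}$ is $1/(r-s)!$ for a column of $T_aB$, and $1\{r=s\}$ for a column of $B'$. The minor thus has degree at most $\sum_i(r_i-s_i)\le M^2$, and its coefficient in degree $\sum_i(r_i-s_i)$ is
\[
\pm\prod_i\frac{s_i!}{r_i!}\ \cdot\ \det\left[\binom{r_i}{s_l}\right]_{i,l=1}^p .
\]
A binomial determinant with strictly increasing nonnegative indices is positive when $s_i\le r_i$ for all $i$ \citep{GV}. This proves the claim.

\medskip\noindent\emph{Step 2: an exact identity for regular subspaces.}
Now take $B$ and $B'$ with orthonormal columns. For each $j$ and each pair of dimensions, the pairs $(B,B')$ with $V$ regular form a compact set. On this set, consider the largest absolute value of a coefficient of order at most $M^2$, among all maximal minors. It is continuous, and it is positive by Step 1. It is therefore at least some $c>0$.

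Choose a square submatrix $A(a)$ whose determinant $\Delta(a)$ has such a coefficient. Let $B_0$ be the zeroth row of $B$. Define $b(a)\in\R^j$ by $b(a)^{\mathsf T}=(B_0,0)\operatorname{adj}A(a)$ on the chosen rows, and by zero on the other rows. Then $b$ and $\Delta$ have degrees and coefficients bounded by $C$, and
\begin{equation}\label{eq:exact}
b(a)\perp V',\qquad\langle b(a),T_au\rangle=\Delta(a)\,u_0\quad\text{for all }u\in V .
\end{equation}

\medskip\noindent\emph{Step 3: reduction to a regular subspace.}
We may assume that $\theta$ is smaller than a constant depending on $M$, since otherwise $\psi=0$ and $W=1$ suffice. Put $\lambda=\theta^{1/M^2}$, so that $\lambda^N=\theta^2$, and let $\Lambda=\operatorname{diag}(1,\lambda,\lambda^2,\dots)$.

Start with $j=J$ and $\widetilde m_k=m_k$. Suppose that the span of the vectors $\Lambda\widetilde m_k$ is not regular. Then there is a unit vector $u$ in the span of the $\widetilde m_k$ such that $\Lambda u$ violates regularity. The last $M$ coordinates of $\Lambda u$ have norm at most $\lambda^{j-M}$, so $\lambda^i|u_i|\le\lambda^{j-M}$ for $i<j-M$. In particular,
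\[
|u_i|\le\lambda^N=\theta^2\qquad\text{for }i<j-M-N .
\]
Replace each $\widetilde m_k$ by $\widetilde m_k-\langle\widetilde m_k,u\rangle u$, decrease $j$ by $M+N$, and truncate to the first $j$ coordinates. This lowers the dimension of the span, does not increase norms, and changes each retained coordinate by at most $2\theta^2$.

The procedure stops after at most $M$ rounds. Throughout, $j\ge J-M(M+N)=M^3-M^2\ge2M$. At the end, $V=\mathrm{span}\{\Lambda\widetilde m_k\}$ is regular, and each $\widetilde m_k$ is within $C\theta^2$ of the truncation of $m_k$. In particular, its zeroth coordinate is $1+O(\theta^2)$, so $V\ne0$.

\medskip\noindent\emph{Step 4: rescaling.}
Apply Step 2 to $V$ and to the image $V'$ under $\Lambda$ of the truncation of $U$. Let $\psi_0(a)=\Lambda b(\lambda a)$, padded with zeros to length $J$. Then $\psi_0(a)\in U^\perp$ for all $a$, so every coefficient of $\psi_0$ lies in $U^\perp$. The identity $\Lambda T_a=T_{\lambda a}\Lambda$ and~\eqref{eq:exact} give
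\[
\langle\Lambda b(\lambda a),T_a\widetilde m_k\rangle=\Delta(\lambda a)\,(\widetilde m_k)_0 .
\]
Hence all coefficients of $\langle\psi_0(a),T_am_k\rangle-\Delta(\lambda a)$ are $O(\theta^2)$.

Delete the terms of degree at least $N$ from $\psi_0(a)$ and from $\Delta(\lambda a)$, and call the results $\psi_1$ and $W_1$. The deleted coefficients are $O(\lambda^N)=O(\theta^2)$, so the preceding bound still holds for $\psi_1$ and $W_1$. The coefficient chosen in Step 2 has order at most $M^2<N$ and is retained. Thus $|W_1|\ge c\lambda^{M^2}=c\theta$. Take $W=W_1/|W_1|$ and $\psi=\psi_1/|W_1|$. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

If $\eta>1$, take $W=1$. Assume that $\eta\le1$. The criterion~\eqref{eq:Q} equals $\norm{r_U(f)}^2$, where
\[
r_U(f)=\frac1n\sum_i\Pi_Uv(y_i-f(x_i))\otimes\Psi(x_i).
\]
Let $f_0$ be the orthogonal projection of $f^*$ onto $\Hb_n$. It agrees with $f^*$ on the design, and evaluation at $f_0$ is a pseudo-expectation. By (A3), $m_k\in[-1,1]^J$ and $\norm{m_k}\le2$. Rounding the $m_k$ to the grid gives $U_0\in\mathcal U$ with $\norm{\Pi_{U_0}m_k}\le Cn^{-1/2}$ for all $k$. Hence $\norm{r_{U_0}(f_0)}\le C\eta$, and the pair selected by the algorithm satisfies
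\begin{equation}\label{eq:obj}
\pn{r_U}\le C\eta .
\end{equation}

For a polynomial $p(a)=\sum_{l\le D}p_la^l$ with scalar or vector coefficients, define $p^\sharp=\bigoplus_lp_l\otimes g^{\otimes l}$. Then
\begin{equation}\label{eq:lift}
\langle p^\sharp,u\otimes\Psi(x)\rangle=\langle p(g(x)),u\rangle,\qquad\pn{p^\sharp}\le C|p|,
\end{equation}
where the bound follows from~\eqref{eq:mult}.

Apply Lemma~\ref{lem:elim} to the selected $U$ with $\theta=\eta^{1/3}$. Put $p=W\psi$ and $g_i=g(x_i)$. Note that $v(y_i-f(x_i))=T_{g_i}(m_{z_i^*}+e_i)$. Since $p$ takes values in $U^\perp$, Cauchy--Schwarz together with~\eqref{eq:obj} and~\eqref{eq:lift} gives
\[
\Bigl|\frac1n\sum_i\pE\langle p(g_i),T_{g_i}(m_{z_i^*}+e_i)\rangle\Bigr|=\bigl|\pE\langle p^\sharp,r_U\rangle\bigr|\le C\eta/\theta .
\]
The polynomial $T_a^{\mathsf T}p(a)$ has degree at most $D$. Applying~\eqref{eq:lift} to it, and using the second term of~\eqref{eq:eta}, shows that the $e_i$ contribute at most $C\eta/\theta$ to this average. Subtracting their contribution leaves
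\[
\frac1n\sum_i\pE\bigl[W(g_i)\bigl(W(g_i)+E_{z_i^*}(g_i)\bigr)\bigr]\le C\eta/\theta .
\]
By~\eqref{eq:mult}, $\pn{E_k(g_i)}\le C\theta$. Writing $s^2=n^{-1}\sum_iw(x_i)^2$, we obtain $s^2\le C\eta/\theta+C\theta s$, and therefore $s^2\le C\eta^{2/3}$.

Finally, apply~\eqref{eq:lift} to $W^2$ and use the last term of~\eqref{eq:eta}. This gives $|s^2-\int w^2dP|\le C\eta$. All these inequalities are deterministic, so the dependence of $W$ on the data causes no difficulty. \qed

\subsection{Proof of Lemma~\ref{lem:edge}}

Every polynomial whose seminorm is taken in this proof has degree at most $2N\le D$. Write $a=g(x)$. By~\eqref{eq:mult}, $\pn{aq}\le2\pn q$.

\medskip\noindent\emph{Step 1: normalization.}
Factor
\[
W(t)=\alpha\,W_0(t)\prod_{|\zeta|>4}(1-t/\zeta),
\]
where the product runs over the complex roots of modulus greater than $4$, and $W_0$ is monic with the remaining roots. Since $|W|=1$, we have $|\alpha|\ge c$. For $|\zeta|>4$, the triangle inequality gives $\pn{(1-a/\zeta)q}\ge\pn q/2$. Hence $\pn{W_0(a)}\le Cw(x)$, and the same bound holds for $t^{N-\deg W_0}W_0(t)$. Replacing $W$ by this last polynomial, we may assume that $W$ is monic of degree exactly $N$, that its roots have modulus at most $4$, and that $\pn{W(g(x))}\le Cw(x)$ for all $x$.

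\medskip\noindent\emph{Step 2: a rounding polynomial.}
List the roots with multiplicity, and join two of them if their distance is at most $4\rho$. For each connected component $S$, choose a root $\zeta_S\in S$. Let $\Omega_S$ be the union of the closed discs of radius $\rho$ around the roots in $S$. These sets are disjoint. Their union $\Omega$ has boundary of length at most $2\pi N\rho$, and every point of $\partial\Omega$ is at distance at least $\rho$ from every root.

For $\varphi$ holomorphic near $\Omega$, Hermite's formula
\[
\mathcal I[\varphi](t)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\varphi(\zeta)\,H(\zeta,t)\,d\zeta,\qquad H(\zeta,t)=\frac{W(\zeta)-W(t)}{(\zeta-t)\,W(\zeta)},
\]
gives the polynomial of degree less than $N$ that interpolates $\varphi$ at the roots, with multiplicity. Put
\[
\chi_S=\mathcal I[1_{\Omega_S}],\qquad F=\sum_S\zeta_S\chi_S,\qquad h(x)=\operatorname{Re}\pE F(g(x)),
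\]
where $1_{\Omega_S}$ is extended to be locally constant near $\Omega$. The function $h$ is continuous because $\Phi$ is.

We have $\sum_S\chi_S=1$, and the integral formula gives $|\chi_S|\le C\rho^{1-N}$. Moreover, $\chi_S$ is divisible by $V_S(t)=\prod_{\zeta\notin S}(t-\zeta)$. Since $V_S$ is monic with bounded coefficients, polynomial division gives
\begin{equation}\label{eq:chi}
\chi_S=B_SV_S,\qquad|B_S|\le C\rho^{1-N}.
\end{equation}

\medskip\noindent\emph{Step 3: proof of~\eqref{eq:round}.}
Since $N\ge2$, we have $t-F(t)=\mathcal I[\varphi](t)$, where $\varphi(\zeta)=\zeta-\zeta_S$ near $\Omega_S$. On $\Omega$, $|\varphi|\le4N\rho$.

Let $\zeta\in\partial\Omega$. If $|\zeta-t|>\rho$, then $|H(\zeta,t)|\le\rho^{-1}(1+\rho^{-N}|W(t)|)$. If $|\zeta-t|\le\rho$, expanding the product
\[
\frac{W(t)}{W(\zeta)}=\prod_{\zeta'}\Bigl(1+\frac{t-\zeta}{\zeta-\zeta'}\Bigr)
\]
over the roots $\zeta'$ gives $|H(\zeta,t)|\le C/\rho$. Consequently,
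\[
|t-F(t)|^2\le C\rho^2+C\rho^{2-2N}W(t)^2\qquad\text{for all }t\in\R .
\]
A nonnegative real polynomial in one variable is a sum of squares. We may therefore substitute $t=g(x)$ and apply $\pE$, which gives $\pn{a-F(a)}\le C\rho+C\rho^{1-N}w(x)$. As $\pE a=f^*(x)-\fh(x)$, Cauchy--Schwarz yields~\eqref{eq:round}.

\medskip\noindent\emph{Step 4: proof of~\eqref{eq:edge}.}
Let $d(x,x')\le\rho$ and $b=g(x')$. Admissibility and~\eqref{eq:mult} give $\pn{(a-b)q}\le2\rho\pn q$. Take distinct components $S,S'$ and roots $\zeta\in S$, $\zeta'\in S'$. Multiply the identity
\[
\zeta'-\zeta=(a-\zeta)-(b-\zeta')-(a-b)
\]
by a polynomial $q$ of degree less than $2N$, and take seminorms. Since $|\zeta'-\zeta|>4\rho$, the last term can be absorbed into the left side. We obtain
\begin{equation}\label{eq:key}
\pn q\le\rho^{-1}\max\bigl\{\pn{(a-\zeta)q},\ \pn{(b-\zeta')q}\bigr\}.
\end{equation}

Start from $q=V_S(a)V_{S'}(b)$ and apply~\eqref{eq:key} repeatedly. At each step, take one unused root from each of $S$ and $S'$, keep the factor that attains the maximum, and mark its root as used. After at most $|S|+|S'|-1\le N-1$ steps, one of the two components is exhausted. The polynomial is then $W(a)$ or $W(b)$, multiplied by fewer than $N$ linear factors. Each of these factors multiplies the seminorm by at most $6$. Thus
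\[
\pn{V_S(a)V_{S'}(b)}\le C\rho^{1-N}\bigl(w(x)+w(x')\bigr).
\]
By~\eqref{eq:chi} and~\eqref{eq:mult}, it follows that $\pn{\chi_S(a)\chi_{S'}(b)}\le C\rho^{3-3N}(w(x)+w(x'))$. Finally, $\sum_S\chi_S=1$ gives
\[
F(a)-F(b)=\sum_{S\ne S'}(\zeta_S-\zeta_{S'})\,\chi_S(a)\chi_{S'}(b).
\]
Since $|h(x)-h(x')|\le\pn{F(a)-F(b)}$, this proves~\eqref{eq:edge}. \qed

\subsection{Proof of Proposition~\ref{prop:det}}

Since $|f^*-\fh|\le2$ everywhere, we may assume that $\rho\le1/3$. Write $\beta=\beta_P(\rho)$. Take $W$ from Lemma~\ref{lem:fit} and $h$ from Lemma~\ref{lem:edge}. By Markov's inequality, there is a set $G$ with $P(G^c)\le\beta\rho^2/2$ on which $w\le C\eta^{1/3}\beta^{-1/2}\rho^{-1}$. Put
\[
\delta=C\rho^{2-3N}\beta^{-1/2}\eta^{1/3}>0,
\]
with $C$ large enough. Lemma~\ref{lem:edge} then gives, for $x,x'\in G$,
\[
|f^*(x)-\fh(x)-h(x)|\le C\rho+\delta,\qquad\text{and}\qquad|h(x)-h(x')|<\delta\ \text{ if }d(x,x')\le\rho .
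\]

Let $t_-\le t_+$ be quantiles of $h$ under $P$ at levels $2\rho^2$ and $1-2\rho^2$. For any interval $(t,t+\delta)\subseteq[t_-,t_+]$, the sets
\[
A=G\cap\{h\le t\},\qquad A'=G\cap\{h\ge t+\delta\}
\]
each have mass at least $\rho^2$, and no point of $A$ is within $\rho$ of a point of $A'$. They form a $\rho$-cut, so
\[
P(t<h<t+\delta)\ge\beta-P(G^c)\ge\beta/2 .
\]
At most $2/\beta$ such intervals can be disjoint, and therefore $t_+-t_-\le3\delta/\beta$.

The set $G\cap\{t_-\le h\le t_+\}$ has mass at least $1-5\rho^2>0$. On it, $f^*-\fh$ varies by at most $C(\rho+\delta/\beta)$. On its complement, $|f^*-\fh|\le2$. Centering at any value that $f^*-\fh$ takes on this set gives
\[
\Var_P(\fh-f^*)\le C\rho^2+C\delta^2/\beta^2\le C\rho^2+C\rho^{4-6N}\beta^{-3}\eta^{2/3},
\]
as claimed. \qed

\end{document}
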